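# Optimality of the sample hull under general convexity type assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convexity type assumption on a set $S$ says that its complement is a union of members of a given family, such as half-spaces, balls of radius $r$ or cones. The corresponding hull of a sample drawn in $S$ is the usual estimator of $S$. We prove that, for every family of finite Vapnik–Chervonenkis dimension, the hull attains any polynomial rate in measure that some estimator attains, up to a factor $\log\log n$. The underlying inequality is local, holds for every sampling distribution and requires no smoothness. We show that the factor $\log\log n$ cannot be improved, and that it disappears under a Radon type condition which covers convex and $r$-convex hulls. A companion result is given for the Hausdorff distance.

## 1. Introduction

Recovering a set $S$ from independent points $X_1,\dots,X_n$ drawn inside it is a basic task in the detection of abnormal behaviour (Devroye and Wise [11]), in image reconstruction (Korostelev and Tsybakov [16]) and in the estimation of production frontiers (Korostelev, Simar and Tsybakov [15]). The error is usually measured by the distance in measure $d_\nu(S,T)=\nu(S\triangle T)$ or by the Hausdorff distance $d_H$.

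Much of the literature follows one recipe. A shape restriction preserved by intersections is imposed on $S$, and the estimator is the smallest set of that shape containing the sample. Convexity gives the convex hull, whose rates and minimax optimality are well understood (Dümbgen and Walther [12], Brunel [8]). Rodríguez Casal [20] replaced half-spaces by balls of radius $r$. He proved that, for smooth sets, the resulting $r$-convex hull keeps the rate $(\log n/n)^{2/(d+1)}$ of the convex hull. Under the same smoothness, the logarithm was removed from the expected distance in measure in [18,3], and the Hausdorff rate is known to be minimax [1]. Other instances of the recipe use orthants [15] or cones [9].

Where optimality is known, it has been obtained by computing the rate of the particular hull and constructing a matching lower bound. This leaves open whether the recipe itself is sound. There are reasons for doubt. The hull always underestimates $S$, and it is a maximum likelihood estimator over a very large class, a situation in which minimum contrast estimators can lose a power of $n$ (Birgé and Massart [6]).

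The general results we know of do not settle the question. Baldin [4] studies sufficiency and completeness of the hull for intersection stable classes, but leaves its rate open even for $r$-convex sets. Han [13] obtains optimal rates for empirical risk minimizers over classes of sets whose bracketing entropy is given. In learning theory the hull is called the closure algorithm. It is optimal for the worst sampling distribution when the class of shapes itself has finite Vapnik–Chervonenkis (VC) dimension (Darnstädt [10]), a condition which already fails for planar convex sets.

We assume only that the family *generating* the shape restriction has finite VC dimension, and we compare the risk of the hull directly with the minimax risk, without computing either. The answer is that the hull can miss a polynomial minimax rate by a factor $\log\log n$, and never by more.

Section 2 fixes the notation. Section 3 describes the estimator and the benchmark against which it is judged. The results are stated in Section 4 and proved in Section 5.

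## 2. Notation and preliminary results

Let $E$ be a measurable space, usually a subset of $\mathbb R^d$. We write $\mu$ for Lebesgue measure, $B(x,r)$ for a closed ball, $B=B(0,1)$, and $\oplus,\ominus$ for Minkowski addition and subtraction. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition 1.** Let $\mathcal G$ be a countable family of measurable subsets of $E$, called *holes*. The *$\mathcal G$-hull* of $A\subset E$ is
$$C_{\mathcal G}(A)=E\setminus\bigcup\{G\in\mathcal G:\ G\cap A=\emptyset\}.$$
A set is *$\mathcal G$-convex* if it equals its hull, that is, if its complement is a union of holes.

Countability serves to avoid questions of measurability. Our standing assumption is that **$\mathcal G$ has VC dimension at most $V$**, with $V\ge1$. This means that no set of $V+1$ points has all its subsets cut out by holes. For half-spaces or balls in $\mathbb R^d$ one can take $V=d+1$. Families of congruent or affine copies of a fixed semialgebraic set also have finite VC dimension.

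We use two classical facts.

* *Sauer's lemma* [21]. The holes cut out at most $\sum_{i\le V}\binom Mi\le t^{-V}(1+t)^M$ different subsets of a list of $M$ points, for any $0<t\le1$.
* *Harris' inequality* [17, Theorem 20.4]. If $F$ is a bounded decreasing functional of a Poisson process and $I$ is an increasing event of positive probability, then $\mathbb E[F\mid I]\le\mathbb EF$.

Throughout, $P$ is a probability measure, $S$ is a measurable set with $P(S)=1$, and $\mathcal X_n=\{X_1,\dots,X_n\}$ is an iid sample from $P$. We put
$$\lambda=n/2,\qquad m=n/(800V),$$
and denote by $\Pi$ a Poisson process with intensity $\lambda P$. It can be built from the first $N$ observations, where $N$ is an independent Poisson variable with mean $\lambda$. Since $\mathbb P(N\le n)\ge1/2$,
$$\mathbb E f(\mathcal X_n)\le 2\,\mathbb E f(\Pi)\tag{1}$$
for every $f\ge0$ which does not increase when points are added. A hole $G$ is called *empty* if $\Pi(G)=0$.

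## 3. The estimator

The estimator is
$$H_n=C_{\mathcal G}(\mathcal X_n).$$
If $S$ is $\mathcal G$-convex, then $H_n\subset S$. In all cases $d_P(S,H_n)=P(S\setminus H_n)$.

Open half-spaces with rational coefficients give the convex hull. If $P$ is absolutely continuous, open balls of radius $r$ with rational centres give almost surely the $r$-convex hull $C_r(\mathcal X_n)$ of [20], in which all centres are allowed. Indeed, the two hulls can differ only if $d(\cdot,\mathcal X_n)$ has a local maximum with value exactly $r$. Such a point lies in the convex hull of its nearest sample points, so the smallest ball enclosing those points has radius exactly $r$. This event has probability zero.

The benchmark is the best accuracy attainable near $S$. For $P(T)>0$, write $P_T=P(\cdot\mid T)$.

**Definition 2.** For $0<\delta\le1/2$, let $\mathcal N(\delta)$ be the class of sets $T=S\setminus(G_1\cup\dots\cup G_k)$, with $k\ge0$ and $G_i\in\mathcal G$, such that $P(S\setminus T)\le\delta$. For $s>0$, the *local minimax risk* is
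$$R(s,\delta)=\inf_{\widehat T}\ \sup_{T\in\mathcal N(\delta)}\mathbb E_T\,d_P(T,\widehat T).$$
The infimum is over all jointly measurable set estimators based on $\lfloor s\rfloor$ independent observations from $P_T$.

If $S$ is $\mathcal G$-convex, so is every $T\in\mathcal N(\delta)$, and likewise for convex and $r$-convex sets. If $P$ is uniform on $S$, then $P_T$ is uniform on $T$. The competitors in Definition 2 may depend on $S$, $P$ and $\delta$, none of which is used by the hull.

## 4. Main results

Our main result bounds the risk of the hull by local minimax risks.

**Theorem 1.** *Let $n\ge3$ and $18V\log n/n\le\delta\le1/2$. For every $P$ and $S$,*
$$\mathbb E\min\{d_P(S,H_n),\delta\}\le C\Big[(\log\log n)\,R(m,\delta)+\sum_{j\ge1}R(2^jm,\delta)+\frac\delta n\Big].$$

When the minimax risk decays polynomially, the series is geometric. This gives the optimality statement announced in the introduction.

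**Corollary 1.** *Let $E\subset\mathbb R^d$ have finite Lebesgue measure. Let $\mathcal C$ be the class of $\mathcal G$-convex sets of positive measure, and let the sample be uniform on $S\in\mathcal C$. Suppose that some sequence of estimators satisfies*
$$\sup_{S\in\mathcal C}\mathbb E\,d_\mu(S,\widehat S_n)=O\big(n^{-\alpha}(\log n)^\gamma\big)$$
*with $0<\alpha\le1$ and $\gamma\ge0$. Then*
$$\sup_{S\in\mathcal C}\mathbb E\,d_\mu(S,H_n)=O\big(n^{-\alpha}(\log n)^\gamma\log\log n\big).$$

**Remark 1.** No smoothness, standardness or entropy condition is imposed, but some restriction on $\mathcal G$ is necessary. Let $P$ be uniform on $S=[0,1]$, and let the holes be the complements of finite unions of rational intervals of total length below $1/4$. Then $R\equiv0$, whereas $H_n$ is a null set.

The next theorem shows that the iterated logarithm is the true price, and that the series cannot be omitted.

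**Theorem 2.** *Let $E=S=[0,1)$ and $P=\mu$.*

(a) *There is a family $\mathcal G$ of VC dimension at most $8$ for which the hypothesis of Corollary 1 holds with $\alpha=1/2$ and $\gamma=0$, while for infinitely many $n$*
$$\mathbb E\,d_\mu(S,H_n)\ge c\,n^{-1/2}\log\log n .$$

(b) *For every large $n$ there is a family of VC dimension at most $V=8$ with $R(m,1/2)\le C\log n/n$ and $\mathbb E\,d_\mu(S,H_n)\ge c$.*

For the classical hulls the loss does not occur, because of the following property.

**Definition 3.** Let $\mathcal G'$ be any family of open subsets of $E=\mathbb R^d$. We say that $\mathcal G$ is *$k$-reducible to $\mathcal G'$* if, whenever $G_1,\dots,G_k\in\mathcal G$ (repetitions allowed) contain a point $z$, there is $G'\in\mathcal G'$ with
$$z\in G'\subset\bigcup_{i<j}(G_i\cap G_j).$$

We write $R'(s)$ for the risk $R(s,1/2)$ defined with $\mathcal G'$ in place of $\mathcal G$.

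**Theorem 3.** *Suppose that $\mathcal G$ is $k$-reducible to $\mathcal G'$ and that $R'(s)\le As^{-\alpha}$ for all $s\ge1$, where $A\ge1$ and $0<\alpha\le1$. Then, with $K_\alpha$ depending only on $\alpha$,*
$$\mathbb E\,d_P(S,H_n)\le K_\alpha A\,(k^2V/n)^{\alpha}.$$
*Open half-spaces are $(d+2)$-reducible to open half-spaces. For $r'<r$, open balls of radius $r$ are $k$-reducible to open balls of radius $r'$, with $k$ depending only on $d$ and $r'/r$.*

Thus a bound for the hull follows from the existence of any good estimator, however impractical. As an illustration, we remove the smoothness assumption from the bounds in measure of [20,18,3].

**Corollary 2.** *Let $d\ge2$ and let $S$ be any compact $r$-convex set. If $P$ has a density bounded below on $S$ by a positive constant, then $\mathbb E\,d_\mu(S,C_r(\mathcal X_n))=O(n^{-2/(d+1)})$.*

For distances of Hausdorff type, which are governed by a single hole, neither the series nor the iterated logarithm is needed.

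**Theorem 4.** *Let $\ell$ be a pseudometric on the subsets of $E$, possibly taking the value $\infty$. Let $n\ge800V$, $\epsilon>0$ and $0<\beta\le1/100$. Suppose that an estimator based on $\lfloor m\rfloor$ observations satisfies*
$$\mathbb P_T\big(\ell(T,\widehat T)>\epsilon\big)\le\beta$$
*for $T=S$ and for each $T=S\setminus G$ with $G\in\mathcal G$, $P(G)\le1/2$. Then, with probability at least $1-\beta-2e^{-n/10}$, every hole $G$ disjoint from $\mathcal X_n$ satisfies $\ell(S,S\setminus G)\le2\epsilon$.*

**Corollary 3.** *Let $S\subset\mathbb R^d$ be compact, and assume the hypotheses of Theorem 4 with $\ell=d_H$. The following hold with the same probability.*

(a) *If $S$ is convex and the holes are the rational half-spaces, then $d_H(S,\operatorname{conv}\mathcal X_n)\le2\epsilon$.*

(b) *Let $S$ be $r$-convex, let $P$ be absolutely continuous, and let the holes be the $r$-balls with rational centres. Suppose that $S\subset(S\ominus tB)\oplus\kappa tB$ for $0<t\le t_0$, where $\kappa\ge1$ and $2\epsilon<t_0\le r$. Then $d_H(S,C_r(\mathcal X_n))$ and $d_H(\partial S,\partial C_r(\mathcal X_n))$ are at most $2\kappa\epsilon$.*

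**Remark 2.** The smooth sets considered in [20] satisfy the condition in (b) with $\kappa=1$ (Walther [22]), and larger $\kappa$ allows corners. The density may vanish at the boundary in an arbitrary way.

## 5. Proofs

**Proof. (Theorem 1)** We begin with the idea. The region missed by the hull is a union of empty holes, which we sort into nearly disjoint groups of comparable mass. If a group covers mass $w$, we remove similar holes from $S$ at random and show that every estimator makes an error of order $w$.

Holes of mass $g$ cannot be reliably detected with $1/g$ observations, and this produces the series. The difficulty is that empty holes may have mass of order $V\log n/n$, and the removal of any prescribed hole of that size is easy to detect. However, a hole distributed like *an empty hole of an independent sample* turns out to be hard to detect, whatever its mass. There are about $\log\log n$ dyadic sizes between $V/n$ and $V\log n/n$.

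A *$g$-packing* of a set $T_0$ is a finite, possibly void, sequence of holes $(G_i)$ such that
$$P(G_i\cap T_0)\le g,\qquad P(O_i)>g/2,\qquad\text{where }O_i=(G_i\cap T_0)\setminus\bigcup_{l<i}G_l .$$
Its *mass* is $\sum_iP(O_i)$. Let $F(T_0,g)$ be the supremum of the masses of those $g$-packings for which $\Pi(G_i\cap T_0)=0$ for all $i$. This is a decreasing functional of the restriction of $\Pi$ to $T_0$.

**Proposition 1.** *Let $0<\delta\le1/2$, $T_0\in\mathcal N(\delta/3)$ and $0<g\le\delta/3$.*

(a) *The mass $w$ of any $g$-packing of $T_0$ satisfies $\min\{w,\delta\}\le CR(1/(4g),\delta)$. This part holds for an arbitrary family of holes.*

(b) $\min\{\mathbb EF(T_0,g),\delta\}\le CR(m,\delta)$.

**Proof. (Proposition 1)** We need three lemmas. The first is a Poisson form of the Vapnik–Chervonenkis symmetrization argument.

**Lemma 1.** *For measurable $A$ and $0<t\le1$, with the convention $\sup\emptyset=0$,*
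$$\mathbb E\sup_{G\text{ empty}}e^{\lambda P(G\cap A)}\le t^{-V}e^{2t\lambda P(A)}.$$

*Proof.* Let $\Pi'$ be an independent copy of $\Pi$. Since $\mathbb E\,2^{\Pi'(G\cap A)}=e^{\lambda P(G\cap A)}$, the left side is at most
$$\mathbb E\sup\{2^{\Pi'(G\cap A)}:\ \Pi(G\cap A)=0\}.$$
Condition on the list of the $M$ points of $\Pi+\Pi'$ in $A$. They are assigned to $\Pi$ or $\Pi'$ by independent fair coins. The supremum is at most
$$\sum_J2^{|J|}\mathbf 1\{\text{all points of }J\text{ are assigned to }\Pi'\},$$
where $J$ ranges over the subsets of the list cut out by holes. Each term has conditional mean one. Sauer's lemma now gives the bound $t^{-V}\mathbb E(1+t)^M$, and $M$ is Poisson with mean $2\lambda P(A)$. $\square$

Taking $A=E$ and using Markov's inequality, we get
$$\mathbb P\big(\text{some empty hole has }P(G)>g\big)\le t^{-V}e^{2t\lambda-\lambda g}.\tag{2}$$

The second lemma says that empty holes of independent samples overlap very little. Estimates of this kind were introduced in the analysis of majority votes, by Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [2] for the mean and by Rawal and Zhivotovskiy [19] for higher moments. We need a conditional version, which we prove in full.

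**Lemma 2.** *Let $D$ be an event determined by $\Pi$, with probability $q>0$. On $D$, let $\Gamma$ be an empty hole chosen as a measurable function of $\Pi$. Let $\Gamma_1,\Gamma_2$ be independent, each with the law of $\Gamma$ given $D$. Then*
$$\lambda\,\mathbb EP(\Gamma_1\cap\Gamma_2)\le21V+6\log(1/q),\tag{3}$$
$$\mathbb E\exp\Big(\frac{\lambda}{100V}P(\Gamma_1\cap\Gamma_2)\Big)\le5q^{-1/4}.\tag{4}$$

*Proof.* Let $D'\subset D$ have probability $p>0$. Put $h(z)=\mathbb P(z\in\Gamma\mid D')$ and $A_u=\{h>u\}$ for $0<u<1$. Jensen's inequality and Lemma 1 with $t=u/4$ give
$$u\lambda P(A_u)\le\mathbb E[\lambda P(\Gamma\cap A_u)\mid D']\le\log\frac1p+V\log\frac4u+\frac u2\lambda P(A_u).$$
Hence $\lambda P(A_u)\le(2/u)\big(\log(1/p)+V\log(4/u)\big)$. Integrating against $su^{s-1}du$, we obtain for $3/2\le s\le2$
$$\lambda\int h^s\,dP\le\frac{2s}{s-1}\Big(\log\frac1p+V\log4\Big)+\frac{2sV}{(s-1)^2}\le21V+6\log\frac1p.\tag{5}$$
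The case $D'=D$, $s=2$ is (3).

Let $a=21V+6\log(1/q)$ and fix an integer $k\ge1$. Put $p_i=\mathbb P(z_1,\dots,z_i\in\Gamma\mid D)$ and $p_0=1$. If $p_{i-1}>0$, apply (5) to $D'=D\cap\{z_1,\dots,z_{i-1}\in\Gamma\}$. Since $6\log(1/x)\le5k\,x^{-1/(2k)}$ on $(0,1]$,
$$\lambda\int p_i^s\,P(dz_i)\le p_{i-1}^s\Big(a+6\log\frac1{p_{i-1}}\Big)\le(a+5k)\,p_{i-1}^{\,s-1/(2k)}.$$
The outer inequality is trivial if $p_{i-1}=0$. We integrate out $z_k,\dots,z_1$ in turn, starting from $s=2$. The exponent never falls below $3/2$, so
$$\mathbb E\big(\lambda P(\Gamma_1\cap\Gamma_2)\big)^k=\lambda^k\int p_k^2\,dP^{\otimes k}\le(a+5k)^k.$$
With $\theta=1/(100V)$, the inequality $x^k/k!\le e^x$ gives
$$\frac{\theta^k(a+5k)^k}{k!}\le4^{-k}e^{4\theta(a+5k)}\le2^{-k}e^{4\theta a}.$$
Summing the exponential series yields $2e^{4\theta a}\le2e^{0.84}q^{-0.24}\le5q^{-1/4}$. $\square$

The third lemma links overlaps to statistical indistinguishability.

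**Lemma 3.** *Let $T$ be measurable and let $\Gamma$ be a random hole with $P(T\setminus\Gamma)\ge1/2$. Let $Z$ be the density of the mixture $\mathbb E\,P_{T\setminus\Gamma}^{\otimes k}$ with respect to $P_T^{\otimes k}$. For independent copies $\Gamma_1,\Gamma_2$ of $\Gamma$,*
$$\mathbb E_TZ^2\le\mathbb E\exp\big(4kP(\Gamma_1\cap\Gamma_2\cap T)\big).$$

*Proof.* Write $t=P(T)$, $a_i=P(\Gamma_i\cap T)$ and $b=P(\Gamma_1\cap\Gamma_2\cap T)$. By Fubini's theorem, $\mathbb E_TZ^2$ is the mean of the $k$th power of
$$\frac{t(t-a_1-a_2+b)}{(t-a_1)(t-a_2)}=1+\frac{tb-a_1a_2}{(t-a_1)(t-a_2)}\le1+4b.\qquad\square$$

We now prove both parts of the proposition together. In case (a), take the given packing and $k=\lfloor1/(4g)\rfloor$. In case (b), take $k=\lfloor m\rfloor$ and a random packing: the first one, in a fixed enumeration, which has $\Pi(G_i\cap T_0)=0$ for all $i$ and mass at least $F(T_0,g)/2$. Let $w$ be the expected mass, which we may assume positive. It suffices to prove that $R(s,\delta)\ge c\min\{w,\delta\}$ when $\lfloor s\rfloor=k$.

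For a hole $G$ and $z\in T_0$, define
$$\nu(G)=\mathbb P(G=G_i\text{ for some }i),\qquad\nu_z(G)=\mathbb P(G=G_i\text{ and }z\in O_i\text{ for some }i),$$
$$u(z)=\sum_{G\ni z}\nu(G),\qquad q(z)=\sum_G\nu_z(G)=\mathbb P\Big(z\in\bigcup_iO_i\Big).$$
The definition of a packing gives $\int_{T_0}q\,dP=w$ and $\int_{T_0}u\,dP\le2w$. Therefore the set $A=\{z\in T_0:\ q(z)>0,\ u(z)\le4q(z)\}$ satisfies
$$\int_Aq\,dP\ge w/2.\tag{6}$$
For $z\in A$ and independent $\Gamma_1,\Gamma_2$ with law $\nu_z/q(z)$, we have
$$\mathbb E\exp\big(4kP(\Gamma_1\cap\Gamma_2\cap T_0)\big)\le5/q(z).\tag{7}$$
In case (a) this holds because $4kg\le1$. In case (b) we have $4k\le\lambda/(100V)$, and we apply (4) to the family $\{G\cap T_0:G\in\mathcal G\}$ and the event $\{z\in\bigcup_iO_i\}$.

We construct a prior. Let $\sigma=\min\{1,\delta/(12w)\}$, and select each hole $G$ independently with probability $1-e^{-\sigma\nu(G)}$. Finitely many holes are selected, because $\sum_G\nu(G)\le2/g$. Let $\mathbf T$ be $T_0$ minus the selected holes. When $\mathbf T\in\mathcal N(\delta)$, draw $k$ observations from $P_{\mathbf T}$. The maximal risk of any estimator $\widehat T$ is then at least
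$$\int_A\mathbb P\big(\mathbf T\in\mathcal N(\delta),\ z\in\mathbf T\triangle\widehat T\big)\,P(dz).\tag{8}$$

Fix $z\in A$ and write $q=q(z)$. Let $T'$ be $T_0$ minus the selected holes which do not contain $z$. Since $\mathbb EP(T_0\setminus T')\le2\sigma w\le\delta/6$, we have $P(T_0\setminus T')\le\delta/3$ with probability at least $1/2$. Condition on such a $T'$. The holes containing $z$ are selected independently of $T'$, and we retain two possibilities.

* None of them is selected. This has probability $e^{-\sigma u(z)}\ge e^{-4}$, and then $z\in\mathbf T=T'$.
* The only one selected is a given $G$ with $\nu_z(G)>0$. This has probability $e^{-\sigma u(z)}(e^{\sigma\nu(G)}-1)\ge e^{-4}\sigma\nu_z(G)$, and then $z\notin\mathbf T=T'\setminus G$.

In both cases $\mathbf T\in\mathcal N(\delta)$, since $P(G\cap T_0)\le\delta/3$. Let $Z$ be the density in Lemma 3 for the set $T'$ and the law $\nu_z/q$, and let $\varphi=\mathbf 1\{z\in\widehat T\}$. The conditional probability of the event in (8) is at least
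$$e^{-4}\sigma\,\mathbb E_{T'}[1-\varphi+qZ\varphi]\ \ge\ e^{-4}\sigma\,\mathbb E_{T'}\frac{qZ}{1+qZ}\ \ge\ \frac{e^{-4}\sigma q}{1+q\,\mathbb E_{T'}Z^2}\ \ge\ \frac{e^{-4}\sigma q}{6}.$$
The second inequality is Cauchy–Schwarz together with $\mathbb E_{T'}Z=1$. The third follows from Lemma 3 and (7). By (6), the integral (8) is at least $e^{-4}\sigma w/24\ge c\min\{w,\delta\}$. This proves Proposition 1. $\square$

We return to the theorem. Put $g_j=2^{-j}\cdot6V\log n/n$ for $j\ge0$, so that $g_j\le\delta/3$. Let $\Omega$ be the event that every empty hole has $P(G)\le g_0$. By (2) with $t=1/n$, we have $\mathbb P(\Omega^c)\le e\,n^{-2V}\le1/n$.

Enumerate $\mathcal G$ and carry out the following procedure, starting with $S_0=S$. Stage $j\ge0$ begins with the set $S_j$. As long as some empty hole meets the current set in $P$-measure greater than $g_j/2$, remove the first such hole. The stage ends after finitely many steps, with a set $S_{j+1}$. Put $w_j=P(S_j\setminus S_{j+1})$.

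On $\Omega$, every empty hole satisfies $P(G\cap S_j)\le g_j$ for all $j$. Hence the holes removed at stage $j$ form a $g_j$-packing of $S_j$. Also, each of the countably many empty holes meets $\bigcap_jS_j$ in a null set, so $P(S\setminus C_{\mathcal G}(\Pi))=\sum_jw_j$. It follows that, on $\Omega$,
$$\min\{P(S\setminus C_{\mathcal G}(\Pi)),\delta/3\}\le\sum_{j\ge0}\min\{w_j,\delta\}\,\mathbf 1\{S_j\in\mathcal N(\delta/3)\}.\tag{9}$$

The set $S_j$ depends on $\Pi$, so Proposition 1 does not apply directly. Fix $j$ and a possible history, that is, the lists of holes removed at stages $0,\dots,j-1$. Let $U$ be their union, and suppose that $T=S\setminus U\in\mathcal N(\delta/3)$. The event that $\Omega$ holds and this history occurs has the form $\{\Pi(U)=0\}\cap I$. Here $I$ says that none of the following holes is empty:

* those with $P(G)>g_0$;
* those which were large enough at some step and precede the hole removed at that step;
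* those which were still large enough at the end of a stage.

This list is determined by the history, so $I$ is an increasing event. Given $\Pi(U)=0$, the process is Poisson on $E\setminus U$, and its restriction to $T$ keeps its original law. Harris' inequality gives
$$\mathbb E[w_j\mid\Pi(U)=0,\ I]\le\mathbb E[F(T,g_j)\mid\Pi(U)=0,\ I]\le\mathbb EF(T,g_j).$$
Using both parts of Proposition 1 and summing over histories, we see that the $j$th term of (9), multiplied by $\mathbf 1_\Omega$, has mean at most
$$C\,R\big(\max\{m,1/(4g_j)\},\delta\big).$$

Let $J=\lceil\log_2\log n\rceil$. Then $1/(4g_j)\ge2^{j-J}m$, and $R(\cdot,\delta)$ is nonincreasing. Therefore
$$\mathbb E\min\{P(S\setminus C_{\mathcal G}(\Pi)),\delta/3\}\le C(J+1)R(m,\delta)+C\sum_{i\ge1}R(2^im,\delta)+\frac\delta n.$$
The theorem follows from (1) and $\min\{x,\delta\}\le3\min\{x,\delta/3\}$. $\square$

**Proof. (Corollary 1)** Let $M_k$ be the maximal risk of $\widehat S_k$ over $\mathcal C$. For $P$ uniform on $S\in\mathcal C$ we have $\mathcal N(1/2)\subset\mathcal C$, and so $\mu(S)R(s,1/2)\le M_{\lfloor s\rfloor}$ for $s\ge1$. Moreover, $H_n\subset S$ gives $d_\mu(S,H_n)\le2\mu(S)\min\{d_P(S,H_n),1/2\}$. Apply Theorem 1 with $\delta=1/2$ and sum the series. $\square$

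**Proof. (Theorem 2)** We build $L$ layers such that the hull misses a fixed proportion of each, while any union of holes almost fills or almost avoids all but a few of them. The competing estimator comes from the following standard kind of entropy bound.

**Lemma 4.** *Suppose that every set $T$ in a class has $P(T)\ge1/2$ and lies within $d_P$-distance $\eta$ of one of $N$ given sets. Then some estimator based on $k$ observations from $P_T$ has risk at most $9\eta+4(\log N)/k$ over the class.*

*Proof.* Let $P_k$ be the empirical measure, and let $\widehat T$ minimize $\psi(A)=P(A)+4P_k(A^c)$ among the given sets. Put $\Delta=\max_A\{P_T(A^c)/2-P_k(A^c)\}$, the maximum being over the same sets. Since $e^{p/2}(1-p+p/e)\le1$ for $0\le p\le1$, we have $\mathbb Ee^{k\Delta}\le N$, and hence $\mathbb E\Delta\le(\log N)/k$. If $A_0$ is a given set within $\eta$ of $T$, then
$$d_P(T,\widehat T)=P(\widehat T)-P(T)+2P(T\setminus\widehat T)\le\psi(\widehat T)-P(T)+4\Delta\le\psi(A_0)-P(T)+4\Delta.$$
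Finally, $\mathbb E\psi(A_0)-P(T)\le\eta+8\eta$. $\square$

*Construction.* For $L\ge1$ let $Q=Q_L=2^{2^{L+5}}$, so that $Q_{L+1}=Q_L^2$. Block $L$ consists of $L$ disjoint intervals of length $1/Q$, called layers. The blocks have total length less than $1/2$, and we place them disjointly in $[0,1)$.

For $1\le i\le L$ put $q_i=Q/2^i\ge Q^{7/8}$. Divide layer $i$ into $q_i^2$ equal cells, identified with the points of the affine plane over the field with $q_i$ elements. A line is then a set of measure $2^i/Q^2$. Two distinct lines share at most one cell. By Cauchy–Schwarz, $k\ge1$ distinct lines cover at least $(kq_i)^2/(kq_i+k^2)$ cells. Thus the proportion of the layer covered by $k$ distinct lines lies between
$$\frac{k}{k+q_i}\quad\text{and}\quad\frac k{q_i}.\tag{10}$$

Take a forest with levels $1,\dots,L$ and $Q$ roots, in which each node of level $i-1$ has $4^{2^i}$ children. The number of nodes of level $i$ satisfies $N_i\le Q\,2^{2^{i+2}}\le Q^{9/8}\le q_i^2$. Assign distinct nonvertical lines of layer $i$ to these nodes, uniformly at random and independently for different levels. Each leaf defines a hole: the union of the $L$ lines on the path from its root to it. Let $\mathcal G$ consist of the holes of all blocks.

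*VC dimension.* Four distinct nodes of level $i$ receive concurrent lines with probability at most $q_i^2q_i^{-4}$. Consider the event that some four leaves have distinct ancestors carrying concurrent lines at each of three levels, where a leaf counts as its own ancestor. Its probability is at most
$$N_L^4L^3q_L^{-6}\le L^3Q^{-3/4}<1.$$
In every block, fix an assignment for which this event fails.

Suppose that nine points are shattered. They lie in one block and in different cells. Lines cannot shatter three cells, so five of the points lie in different layers $i_1<\dots<i_5$. Choose four holes which contain the last three points and realize the four possible patterns on the first two. Their ancestors are distinct at level $i_2$, hence also at levels $i_3,i_4,i_5$, where their lines are concurrent. This is a contradiction, so the VC dimension is at most $8$.

*Minimax risk.* Consider a union of holes of block $L$ which uses $k_i$ nodes of level $i$, and put $x_i=k_i/q_i$. Since $k_{i+1}\ge k_i$, we have $x_{i+1}\ge2x_i$. Such unions can be approximated in three ways.

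(i) Fill the layers with $x_i>1$ and discard the others. There are at most $L+1$ outcomes. By (10), the error is at most $\big(\sum_{x_i\le1}x_i+\sum_{x_i>1}x_i^{-1}\big)/Q\le4/Q$.

(ii) Given $\tau\ge1$, fill the layers with $x_i>\tau$ and describe the others exactly. The error is at most $2/(\tau Q)$. There are at most $\prod_i(\tau q_i+2)\le e^{\tau Q}$ ways to specify the filled layers and the values $k_i$ of the others. Since $\log(eN_i/q_i)\le C2^i$ and $x\log(1/x)\le1$,
$$\sum_{x_i\le\tau}\log\binom{N_i}{k_i}\le\sum_{x_i\le\tau}(Cx_iQ+q_i)\le C\tau Q.$$
So there are at most $e^{C\tau Q}$ outcomes.

(iii) Describe the union exactly, cell by cell. There are at most $2^{Q^2}$ outcomes.

For small $\eta$, choose $L$ with $Q_L\le1/\eta<Q_{L+1}$. Use (iii) for the blocks before $L$, (ii) with $\tau=1/(\eta Q_L)$ for block $L$, and (i) for block $L+1$. Discard the later blocks, whose total measure is at most $1/Q_{L+1}<\eta$. Taking complements, every $\mathcal G$-convex set lies within $7\eta$ of one of $e^{C/\eta}$ sets. All $\mathcal G$-convex sets have measure at least $1/2$. Lemma 4 with $\eta=n^{-1/2}$ gives maximal risk $O(n^{-1/2})$.

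*Risk of the hull.* Consider block $L$ and a Poisson process of intensity $Q^2\mu$. Each hole of the block contains no point with probability $p=\exp(-\sum_{l\le L}2^l)$. Fix a root, and let $M$ count the leaves descending from it whose holes contain no point.

Suppose that the last common ancestor of two such leaves has level $i$. In layer $l>i$ their holes share at most one cell, which has intensity $4^l/Q$, and $\sum_{l\le L}4^l/Q\le1$. So both holes contain no point with probability at most $p^2\exp(1+\sum_{l\le i}2^l)$. These pairs form a proportion at most $\prod_{l=2}^i4^{-2^l}$ of all ordered pairs of leaves of the root. Hence
$$\frac{\mathbb EM^2}{(\mathbb EM)^2}\le e^3\sum_{i\ge1}\prod_{l=2}^i(e/4)^{2^l}\le2e^3,$$
and $\mathbb P(M>0)\ge1/(2e^3)$.

Let $k_1\le Q$ be the number of roots with $M>0$. In every layer the hull misses at least $k_1$ distinct lines, which by (10) cover a proportion at least $k_1/(2Q)$. The hull therefore misses, on average, a proportion at least $1/(4e^3)$ of the block.

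Take $n=Q^2/2$. By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $4/Q^2$. Since the hull increases with the sample,
$$\mathbb E\,d_\mu(S,H_n)\ge\frac{L}{4e^3Q}-\frac4{Q^2}\ge c\,n^{-1/2}\log\log n.$$
This proves (a).

For (b), use only block $L=n$, stretched to total length $1/2$. Approximation (i) now has error at most $2/L$, so Lemma 4 gives $R(m,1/2)\le C\log n/n$. The preceding computation applies to a Poisson process of intensity $2LQ\mu$, which has fewer than $n$ points with probability at most $2/(LQ)$. Thus $\mathbb E\,d_\mu(S,H_n)\ge1/(8e^3)-2/(LQ)\ge c$. $\square$

**Proof. (Theorem 3)** Let $W_t$ be the union of all $G'\in\mathcal G'$ with $P(G')\le t$. For half-spaces this is the wet part of Bárány and Larman [5]; see [14] for its relation to convex hulls under arbitrary distributions.

By Lindelöf's theorem, countably many of these sets have union $W_t$. For $t\le1/6$, apply to them the removal procedure in the proof of Theorem 1, with $g_j=2^{-j}t$ and $\delta=1/2$, treating them all as empty. The procedure is now deterministic. Inequality (9) and Proposition 1(a) give
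$$\min\{P(W_t),1/6\}\le C\sum_{j\ge0}R'\big(2^j/(4t)\big).$$
Consequently $P(W_t)\le K_\alpha At^\alpha$ for $t\le1/6$. After increasing $K_\alpha$, this holds for all $t>0$.

Let $q(z)=\mathbb P(z\notin C_{\mathcal G}(\Pi))$ and suppose that $q(z)>e^{-s}$. Take $k$ independent copies of the first empty hole containing $z$, conditioned on its existence. By (3), some realization satisfies
$$\sum_{i<j}P(\Gamma_i\cap\Gamma_j)\le t(s):=k^2(21V+6s)/n.$$
Reducibility then shows that $z\in W_{t(s)}$. Therefore
$$\mathbb EP(S\setminus C_{\mathcal G}(\Pi))=\int_0^\infty e^{-s}P(q>e^{-s})\,ds\le K_\alpha A\int_0^\infty e^{-s}t(s)^\alpha\,ds,$$
and (1) gives the stated bound.

Next, write $d+2$ open half-spaces containing $z$ as $G_i=\{x:\langle a_i,x-z\rangle<1\}$. Radon's theorem provides disjoint index sets $I,J$ and a vector $a$ in the convex hulls of both $(a_i)_{i\in I}$ and $(a_j)_{j\in J}$. The set $\{x:\langle a,x-z\rangle<1\}$ lies in both $\bigcup_IG_i$ and $\bigcup_JG_j$. It is either a half-space containing $z$ or the whole space, which proves reducibility.

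Finally, consider $k$ open balls of radius $r$ containing $z$. Their centres $y_i$ lie in $B(z,r)$. If $k$ is large enough in terms of $d$ and $r'/r$, then $d+2$ of them lie in a ball of radius $\sqrt{r^2-r'^2}$. Radon's theorem gives convex combinations $y=\sum_Ia_iy_i=\sum_Ja_jy_j$ of these centres, with $I,J$ disjoint. We have
$$\sum_Ia_i\|x-y_i\|^2=\|x-y\|^2+v_I,\qquad v_I=\sum_Ia_i\|y_i-y\|^2\le r^2-r'^2,$$
and likewise for $J$. The open ball with centre $y$ and squared radius $r^2-\max\{v_I,v_J\}$ is exactly the set where both averages of squared distances are below $r^2$. It contains $z$ and lies in both $\bigcup_IG_i$ and $\bigcup_JG_j$. Its radius is at least $r'$, so it includes an open $r'$-ball containing $z$. $\square$

**Proof. (Corollary 2)** Suppose first that $P$ is uniform on $S$, and let $r'=r/2$. Cover the centres of the $r'$-balls meeting $S$ by finitely many balls $B(y,r'/2)$.

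Let $U$ be a nonempty union of open $r'$-balls with centres in one $B(y,r'/2)$. Inversion about $y$ maps the complement of each of these balls onto a closed ball with $y$ deleted. It thus maps $U^c$ onto a convex subset of $B(y,2/r')$ with $y$ deleted. Two such unions differ only in the annulus $r'/2\le\|x-y\|\le3r'/2$, where the Jacobian of the inversion is bounded above and below.

By Bronshtein's theorem [7], the convex subsets of a fixed ball admit an $\eta$-net of logarithmic cardinality $O(\eta^{-(d-1)/2})$ for $d_H$, and hence for $d_\mu$. The same order holds in $d_\mu$ for the sets $U$. Combining the finitely many $y$, it also holds for the sets obtained by removing $r'$-balls from $S$. Lemma 4 gives $R'(s)=O(s^{-2/(d+1)})$, and Theorem 3 applies.

If the density is at least $a>0$ on $S$, then $P$ is a mixture giving weight $a\mu(S)$ to the uniform distribution. Except with exponentially small probability, at least $a\mu(S)n/2$ observations come from that component. The remaining ones can only enlarge the hull, which stays inside $S$. $\square$

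**Proof. (Theorem 4)** Let $D$ be the event that some empty hole satisfies $P(G)\le1/2$ and $\ell(S,S\setminus G)>2\epsilon$. Suppose that $q=\mathbb P(D)>0$. Let $\Gamma$ have the conditional law of the first such hole, and let $Z$ be the density of Lemma 3 with $T=S$ and $k=\lfloor m\rfloor$. By (4), $\mathbb E_SZ^2\le5q^{-1/4}$.

The event $A=\{\ell(S,\widehat T)>\epsilon\}$ has probability at most $\beta$ under $S$. By the triangle inequality, it has probability at least $1-\beta$ under each $S\setminus\Gamma$. Hence
$$\tfrac14\le\big(\mathbb E_S[Z\mathbf 1_A]\big)^2\le5\beta q^{-1/4},$$
so $q\le(20\beta)^4\le\beta/2$. By (2) with $t=1/8$, an empty hole with $P(G)>1/2$ exists with probability at most $8^Ve^{-n/8}\le e^{-n/10}$. Now apply (1). $\square$

**Proof. (Corollary 3)** We work on the event given by Theorem 4.

(a) Suppose that $z\in S$ is farther than $2\epsilon$ from $\operatorname{conv}\mathcal X_n$. Then some rational open half-space $G$ misses the sample and satisfies $d(z,G^c)>2\epsilon$. This gives $d_H(S,S\setminus G)>2\epsilon$, a contradiction.

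(b) Let $2\epsilon<t\le t_0$, and suppose that $z\in S\ominus tB$ lies in a hole $G$ which misses the sample. Move $z$ a distance $t$ towards the centre of $G$, stopping if the centre is reached. The resulting point lies in $S$ and is at distance at least $t$ from $G^c$, again a contradiction. Thus, almost surely on this event,
$$S\ominus tB\subset C_r(\mathcal X_n)\subset S.$$
It follows that every point of $\partial C_r(\mathcal X_n)$ is within $t$ of $\partial S$, and that every point of $S$ is within $\kappa t$ of $C_r(\mathcal X_n)$. A segment joining a point of $\partial S$ to a point of the hull meets $\partial C_r(\mathcal X_n)$, so both Hausdorff distances are at most $\kappa t$. Let $t$ decrease to $2\epsilon$. $\square$

## References

[1] E. Aamari, C. Aaron, C. Levrard, Minimax boundary estimation and estimation with boundary, Bernoulli 29 (2023) 3334–3368.

[2] I. Aden-Ali, M.M. Høgsgaard, K.G. Larsen, N. Zhivotovskiy, Majority-of-three: the simplest optimal learner?, arXiv:2403.08831, 2024.

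[3] E. Arias-Castro, B. Pateiro-López, A. Rodríguez-Casal, Minimax estimation of the volume of a set under the rolling ball condition, J. Amer. Statist. Assoc. 114 (2019) 1162–1173.

[4] N. Baldin, The wrapping hull and a unified framework for volume estimation, arXiv:1703.01658, 2017.

[5] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[6] L. Birgé, P. Massart, Rates of convergence for minimum contrast estimators, Probab. Theory Related Fields 97 (1993) 113–150.

[7] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

[8] V.-E. Brunel, Methods for estimation of convex sets, Statist. Sci. 33 (2018) 615–632.

[9] A. Cholaquidis, A. Cuevas, R. Fraiman, On Poincaré cone property, Ann. Statist. 42 (2014) 255–284.

[10] M. Darnstädt, The optimal PAC bound for intersection-closed concept classes, Inform. Process. Lett. 115 (2015) 458–461.

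[11] L. Devroye, G.L. Wise, Detection of abnormal behavior via nonparametric estimation of the support, SIAM J. Appl. Math. 38 (1980) 480–488.

[12] L. Dümbgen, G. Walther, Rates of convergence for random approximations of convex sets, Adv. Appl. Probab. 28 (1996) 384–393.

[13] Q. Han, Set structured global empirical risk minimizers are rate optimal in general dimensions, Ann. Statist. 49 (2021) 2642–2671.

[14] S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, Probab. Theory Related Fields 185 (2023) 705–746.

[15] A.P. Korostelev, L. Simar, A.B. Tsybakov, Efficient estimation of monotone boundaries, Ann. Statist. 23 (1995) 476–489.

[16] A.P. Korostelev, A.B. Tsybakov, Minimax Theory of Image Reconstruction, Springer-Verlag, 1993.

[17] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2018.

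[18] B. Pateiro-López, A. Rodríguez-Casal, Recovering the shape of a point cloud in the plane, TEST 22 (2013) 19–45.

[19] D. Rawal, N. Zhivotovskiy, Majority-of-three is optimal, arXiv:2606.13614, 2026.

[20] A. Rodríguez Casal, Set estimation under convexity type assumptions, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007) 763–774.

[21] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[22] G. Walther, On a generalization of Blaschke's rolling theorem and the smoothing of surfaces, Math. Methods Appl. Sci. 22 (1999) 301–316.
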